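\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\live}{\mathit{live}}
\newcommand{\main}{\mathit{main}}
\newcommand{\stopp}{\mathit{end}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\may}[1]{\langle #1\rangle}
\DeclareMathOperator{\dep}{d}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{The Asynchronous Systems Generated by\\ Temporal Action Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

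\begin{document}
\maketitle

\begin{abstract}
  The temporal action models of Renne, Sack, and Yap extend Dynamic
  Epistemic Logic with actions whose duration the agents need not know.
  We determine which systems they generate. A system is an epistemic
  temporal forest with finitely many worlds at each time. It is
  \emph{generated} if, up to bisimulation, it is the limit of a sequence
  of finite actions applied to a finite atemporal model. The actions may
  assign letters and use auxiliary vocabulary, but may not erase the
  past. With unrestricted accessibility relations, every system is
  generated. For systems with asynchronous perfect recall we prove three
  exact representation theorems. Introspective relations yield the
  systems in which each observation has finite delay. Actions with
  perfect recall yield the systems that carry a hidden clock. History
  preserving actions yield the systems that proceed in finite phases. We
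  also show that, for a fixed vocabulary, iterating one fixed action
  generates every computable system. For finite-state systems, finite
  delay is decidable in polynomial time, while the existence of a hidden
  clock is undecidable.
\end{abstract}

\section{Introduction}

Two people working in separate rooms can each count their own steps, but
neither knows how far the other has got. Epistemic Temporal Logic
describes this situation easily \cite{FHMV}. Dynamic Epistemic Logic (DEL)
\cite{BMS} has more trouble with it. The representation theorem of van
Benthem, Gerbrandy, Hoshi, and Pacuit \cite{BGHP} identifies the temporal
models that arise from repeated product update, and all of them are
synchronous.

Renne, Sack, and Yap \cite{RSY} put a temporal relation inside action
models and showed by example that the resulting updates can leave an agent
unsure of the time. They left open whether their framework handles all
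asynchronous updates, or at least a class that can be described by
independent properties. We answer the form of this question that
corresponds to the theorem of \cite{BGHP}: which systems arise by repeated
update?

We start from a finite atemporal model, apply a sequence of finite actions
that do not erase the past, and consider the limit up to bisimulation. We
allow assignments to letters, as well as auxiliary letters and agents. For
systems with perfect recall and finitely many worlds at each time, the
answer is as follows (Theorem~\ref{thm:main}).
\begin{center}
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{l|l}
    Requirement & Systems generated \\ \hline
    none & all \\
    transitive, Euclidean, or $\mathsf{S5}$ relations & exactly those with finite delay \\
    $\mathsf{S5}$ relations, actions with perfect recall & exactly the clocked ones \\
    history preserving actions & exactly the phased ones
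  \end{tabular}
\end{center}
The four classes are distinct, already for two agents. Temporal actions can
therefore express unbounded asynchrony, but only if their relations give up
both positive and negative introspection. In particular, no $\mathsf{S5}$
or $\mathsf{KD45}$ construction of this kind generates the two people in
separate rooms, whatever its preconditions.

Section~\ref{sec:setting} gives the definitions, and
Section~\ref{sec:examples} gives examples that separate the classes.
Section~\ref{sec:representation} proves the representation theorems.
Section~\ref{sec:single} shows that a single action, repeated forever,
generates every computable system. Section~\ref{sec:recognizing} asks
whether our conditions can be recognized by algorithms or by formulas.
Section~\ref{sec:connections} discusses earlier work and shows that the
question of \cite{RSY} has a negative answer when it is asked of one update
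at a time.

\section{Our Setting}
\label{sec:setting}

Fix a nonempty finite set $\Ag$ of agents and a finite set $\Pp$ of
letters. A \emph{model} has a set of worlds, a relation $\to_a$ for each
agent, a temporal relation $\leadsto$, and a valuation. If $x'\leadsto x$,
then $x'$ is a \emph{yesterday} of $x$. The model is \emph{atemporal} if
$\leadsto$ is empty. The \emph{depth} $\dep(x)$ is the supremum of the
lengths of the $\leadsto$-chains that end at $x$; it is the time at $x$. We
write $\val(x)$ for the set of letters in $\Pp$ true at $x$. Formulas are
built from letters by Boolean connectives, the modalities $\Box_a$ for the
relations $\to_a$, and the modality $[Y]$ (``at every yesterday''). The
duals are $\Diamond_a$ and $\may{Y}$.

Models and actions may also use \emph{auxiliary} agents and letters outside
$\Ag$ and $\Pp$. Isomorphism, bisimulation, and properties such as
transitivity and perfect recall always refer to $\Ag$ and $\Pp$ only. As in
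\cite{RSY}, a \emph{bisimulation} matches letters, $\to_a$ steps, and steps
from a world to a yesterday. Bisimilar worlds have the same depth.

\begin{definition}[Forests, Perfect Recall]
  A \emph{forest} is a model in which each world $x$ has finite depth and
  at most one yesterday $x^-$. Worlds of depth $0$ are \emph{roots}. The
  \emph{history} of $x$ is the chain from a root to $x$. A forest is
  \emph{locally finite} if it has finitely many worlds of each depth.

  Suppose each $\to_a$ is an equivalence relation. We then write it as
  $\sim_a$ and call its classes $[x]_a$ the \emph{$a$-cells}. The
  \emph{$a$-record} of $x$ is the sequence of $a$-cells along the history
  of $x$, with consecutive repetitions removed. The forest has
  \emph{perfect recall} if, for each $a$, worlds in the same $a$-cell have
  the same $a$-record.

  A cell is \emph{initial} if it contains a root. A non-root world $x$ with
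  $x^-\not\sim_a x$ is an \emph{$a$-entry}, and an \emph{entry of} the
  $a$-cell $[x]_a$. We write $\mu(c)$ for the least depth of a world in the
  cell $c$.
\end{definition}

This is the asynchronous notion of perfect recall from \cite{FHMV}. It
differs from the condition of that name in \cite{RSY}, because it lets an
agent miss a tick of the clock. An $a$-entry is a moment at which $a$
notices something.

\begin{lemma}[Entries]
  \label{lem:entries}
  The following hold in forests with perfect recall.
  \begin{enumerate}
  \item An initial cell has no entries. Every other $a$-cell $c$ has a
    \emph{parent} $a$-cell $c^-$ that contains the yesterday of each entry
    of $c$, and each history that meets $c$ contains exactly one entry of
    $c$.
  \item $\mu(c^-)<\mu(c)$.
  \item If one of two bisimilar worlds is an $a$-entry, then so is the
    other.
  \end{enumerate}
\end{lemma}
\begin{proof}
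  (a) No cell occurs twice in a record, since it would then contain worlds
  with records of different lengths. The record of an initial cell has
  length one. For any other cell $c$, let $c^-$ be the penultimate cell in
  its record. (b) Each member of $c$ has a proper ancestor in $c^-$. (c) By
  (b), a non-root $x$ is an $a$-entry if and only if
  $\mu([x^-]_a)<\mu([x]_a)$. Bisimulation preserves both numbers.
\end{proof}

\begin{definition}[Three Limits on Asynchrony]
  \label{def:conditions}
  Let $F$ be a locally finite forest with perfect recall. \emph{Precedence}
  $\preceq$ is the least preorder on the non-root worlds such that
  $x^-\preceq x$ whenever $x^-$ is not a root, and $x\preceq y$ whenever
  $x$ and $y$ are entries of the same cell of the same agent. Its
  equivalence classes are called \emph{knots}.
  \begin{itemize}
  \item $F$ has \emph{finite delay} if each cell has finitely many entries.

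    An agent who notices something can then put an upper bound on the time
    at which she noticed it.

  \item $F$ is \emph{clocked} if $\{y\mid y\preceq x\}$ is finite for each
    non-root $x$.

    The knots can then be numbered in order of precedence. The numbers form
    a clock that never runs backward and whose reading an agent can infer
    whenever she notices something.

  \item $F$ is \emph{phased} if initial cells contain only roots, and only
    finitely many worlds are reachable from any given world by $\sim_a$
    steps ($a\in\Ag$) and steps to yesterday.

    The system then passes through finite phases, and the current phase is
    common knowledge.
  \end{itemize}
\end{definition}

Phased forests are clocked, and clocked forests have finite delay. We now
turn to actions. We use those of \cite{RSY}, with an acyclic temporal
relation and with the usual assignments \cite{DK}. Without assignments, no
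fact could ever change.

\begin{definition}[Actions]
  An \emph{action} $U$ has a nonempty finite set of events, relations
  $\to_a$, and an acyclic relation $\leadsto$. Each event $s$ has a
  precondition $\pre(s)$ and finitely many simultaneous assignments
  $p:=\varphi$. An event without a yesterday is a \emph{past state}; any
  other event is a \emph{tick}. Past states assign no letters in $\Pp$. The
  \emph{duration} of $U$ is the greatest depth of an event, and $U$ is
  \emph{one-tick} if its duration is at most $1$.

  The worlds of the product $M[U]$ are the pairs $(w,s)$ with
  $M,w\models\pre(s)$.
  \begin{itemize}
  \item $(w,s)\to_a(v,t)$ if and only if $w\to_a v$ and $s\to_a t$.
  \item $(v,t)\leadsto(w,s)$ if and only if either $v=w$ and $t\leadsto s$,
    or $t=s$ is a past state and $v\leadsto w$.
  \item The value of $p$ at $(w,s)$ is that of $\varphi$ at $w$ if $s$
    assigns $p:=\varphi$, and is that of $p$ at $w$ otherwise.
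  \end{itemize}
  Following \cite{RSY}, we call $U$ \emph{history preserving} if
  $t\leadsto s$ implies that $\pre(s)\to\pre(t)$ is valid, and each past
  state has a valid precondition and has the loops as its only epistemic
  arrows.
\end{definition}

Let $M$ be atemporal and put $M_n=M[U_1]\cdots[U_n]$. A world of $M_n$ is a
word $u=u(0)u(1)\cdots u(n)$, where $u(0)$ is a world of $M$ and $u(i)$ is
the event of \emph{round} $i$. If a finite or infinite word $u$ has a last
tick $u(i)$, we put $r(u)=i$. A \emph{retraction} of $u$ is then any word
obtained by replacing $u(i)$ with one of its yesterdays. If $u$ has no
ticks, we put $r(u)=0$. By induction on $n$, the yesterdays of a world of
$M_n$ are those of its retractions that are worlds.

\begin{definition}[Developments]
  \label{def:development}
  A \emph{development} consists of a finite atemporal model $M$ and actions
  $U_1,U_2,\dots$ that do not erase the past: every retraction of a world
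  of $M_n$ is a world of $M_n$.

  The worlds of its \emph{limit} $N$ are the infinite words that contain
  finitely many ticks and whose prefix $u(0)\cdots u(n)$ is a world of
  $M_n$ for each $n$. The relations $\to_a$ hold coordinatewise. The
  yesterdays of a world are its retractions. Each letter in $\Pp$ takes its
  eventual value along the prefixes.

  The development \emph{generates} a forest $F$ if there is a set $Z$ of
  worlds of $M$, closed under $\to_a$ for $a\in\Ag$, such that each world
  of $N$ beginning in $Z$ is bisimilar to a world of $F$, and each world of
  $F$ is bisimilar to a world of $N$ beginning in $Z$.

  A development is \emph{transitive}, \emph{Euclidean}, or $\mathsf{S5}$ if
  the relations $\to_a$ of $M$ and of all $U_i$ are transitive, Euclidean,
  or equivalence relations, respectively. It \emph{has perfect recall} if
  it is $\mathsf{S5}$ and each $U_i$, viewed as a structure of events, is a
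  forest with perfect recall. It is \emph{history preserving} if each $U_i$
  is.
\end{definition}

History preserving actions never erase the past. A finite sequence of
actions can be continued by trivial one-event actions, and the limit is
then the final product. Worlds of $M$ outside $Z$ can serve as scratch
space.

A maximal backward chain in $N$ undoes the last tick, then the one before
it, and so on. Let $B_n$ be the sum of the durations of $U_1,\dots,U_n$.
Then, for each world $u$ of $N$,
\begin{equation}
  \label{eq:depth}
  \dep(u)=\sum_{i\geq1}\dep(u(i))\leq B_{r(u)}\enspace.
\end{equation}

\section{Examples}
\label{sec:examples}

A \emph{finite-state system} is given by a nonempty prefix-closed regular
language $L\subseteq\Sigma^*$, a regular set of words for each letter in
$\Pp$, and for each agent a homomorphism $\obs_a$ that sends each symbol of
$\Sigma$ to a symbol or to the empty word $\varepsilon$. Its worlds are the
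words in $L$. The yesterday of a word is obtained by deleting its last
symbol, and $h\sim_a g$ means $\obs_a(h)=\obs_a(g)$. This is a locally
finite forest with perfect recall. Its $a$-entries are the words whose last
symbol $a$ observes.

In the following examples, $\Ag=\{a,b\}$ and $\Sigma=\{\ta,\tb\}$, and each
agent observes only her own symbol. The valuation plays no role. We write
$a_i$ for any entry of the cell in which $a$ has taken $i$ steps, and
similarly $b_i$.

\begin{example}[Taking Turns]
  Let $L$ consist of the prefixes of $\ta\tb\ta\tb\cdots$. Each cell has at
  most one entry, so $\preceq$ is the prefix order. The system is clocked
  and its knots are singletons. It is not phased: each step is missed by
  one of the agents, so every world is reachable from every other.
\end{example}

\begin{example}[A Race]
  \label{ex:race}
  Let $L$ consist of the words with at most $m$ symbols $\ta$ and at most
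  $n$ symbols $\tb$, where $m,n\geq1$ (Figure~\ref{fig:race}). The system
  is finite and hence clocked. The words $\ta^m\tb$ and $\tb^n\ta$ give
  \[
  a_1\preceq\cdots\preceq a_m\preceq b_1\preceq\cdots\preceq b_n\preceq
  a_1\enspace.
  \]
  So all non-root worlds form a single knot. By Theorem~\ref{thm:main}(c),
  a development with perfect recall cannot divide the race into shorter
  actions: it needs an action of duration at least $m+n$.
\end{example}

\begin{figure}[ht]
  \begin{center}
    \begin{tikzpicture}[>=latex,w/.style={draw,circle,minimum size=2.4em}]
      \node[w] (e) at (0,0) {$\varepsilon$};
      \node[w] (a) at (-2,-1.5) {$\ta$};
      \node[w] (b) at (2,-1.5) {$\tb$};
      \node[w] (ab) at (-2,-3.4) {$\ta\tb$};
      \node[w] (ba) at (2,-3.4) {$\tb\ta$};
      \draw[->] (e) -- (a); \draw[->] (e) -- (b);
      \draw[->] (a) -- (ab); \draw[->] (b) -- (ba);
      \draw[dashed] (e) to[bend right=35] node[above left] {$b$} (a);
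      \draw[dashed] (e) to[bend left=35] node[above right] {$a$} (b);
      \draw[dashed] (a) to[bend right=45] node[left] {$a$} (ab);
      \draw[dashed] (b) to[bend left=45] node[right] {$b$} (ba);
      \draw[dashed] (ab) -- node[below] {$a,b$} (ba);
    \end{tikzpicture}
  \end{center}
  \caption{The race with $m=n=1$. Solid arrows show $\leadsto$. Dashed
    lines generate the agents' equivalence relations.}
  \label{fig:race}
\end{figure}

\begin{example}[Drift]
  \label{ex:drift}
  Let $L$ consist of the words that contain neither $\ta\ta\ta$ nor
  $\tb\tb\tb$. An agent's $i$th step occurs by time $3i$, so the system has
  finite delay. The words $(\tb\tb\ta)^i$ and $(\ta\ta\tb)^i$ give
  $b_{2i}\preceq a_i$ and $a_{2i}\preceq b_i$. Hence $a_1\succeq b_2\succeq
  a_4\succeq b_8\succeq\cdots$, and the system is not clocked.
\end{example}

\begin{example}[Separate Rooms]
  \label{ex:rooms}
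  Let $L=\Sigma^*$. The words $\tb^i\ta$ are all entries of one $a$-cell,
  so the system does not have finite delay.
\end{example}

\section{Representation Results}
\label{sec:representation}

\begin{theorem}[Representation]
  \label{thm:main}
  Let $F$ be a locally finite forest. In (b)--(d), assume also that $F$ has
  perfect recall.
  \begin{enumerate}
  \item $F$ is generated by a development with one-tick actions.
  \item If $F$ is generated by a transitive development or by a Euclidean
    development, then $F$ has finite delay. Conversely, if $F$ has finite
    delay, then it is generated by an $\mathsf{S5}$ development with
    one-tick actions.
  \item $F$ is generated by a development with perfect recall if and only
    if it is clocked. For $d\geq1$, the actions can all be chosen of
    duration at most $d$ if and only if, in addition, no knot contains more
    than $d$ worlds of one history.
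  \item $F$ is generated by a history preserving development if and only if
    it is phased.
  \end{enumerate}
  In (c) and (d), the limit can be chosen isomorphic to $F$.
\end{theorem}

We prove necessity first and then give the constructions.

\subsection{Necessity}

The arguments in this subsection never inspect a precondition or an
assignment. They use only that the finite worlds form a set of words closed
under prefixes and retractions, and that each world of $F$ has a bisimilar
copy in $N$. They therefore apply equally when the permitted sequences of
events are given by a protocol with these closure properties.

\begin{proof}[Proof of necessity in (b)]
  Suppose an $a$-cell $c$ has infinitely many entries. By local finiteness,
  it has entries $y_0,y_1,\dots$ with $\dep(y_n)\to\infty$. Choose a world
  $u$ of $N$ bisimilar to a member of $c$. By bisimilarity and
  Lemma~\ref{lem:entries}, we can choose, for each $n$, worlds $v_n$,
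  $v_n'$, and $z_n$ of $N$ such that
  \begin{itemize}
  \item $u\to_a v_n$, and $v_n$ is bisimilar to $y_n$;
  \item $v_n'\leadsto v_n$, and $v_n'$ is bisimilar to $y_n^-\in c^-$;
  \item $v_n'\to_a z_n$, and $\dep(z_n)=\mu(c^-)$.
  \end{itemize}
  By \eqref{eq:depth}, $r(v_n)\to\infty$. The words $v_n$ and $v_n'$ agree
  below round $r(v_n)$, so
  \begin{equation}
    \label{eq:agree}
    v_n(i)\to_a z_n(i)\quad\text{for all }i<r(v_n)\enspace.
  \end{equation}

  Since $M$ and the $U_i$ are finite, a subsequence of $(z_n)$ converges
  coordinatewise to a word $z$. Each prefix of $z$ is a prefix of some
  $z_n$. Hence each prefix of $z$ is a world, and
  $\sum_{i\geq1}\dep(z(i))\leq\mu(c^-)$. It follows that $z$ has finitely
  many ticks, so it is a world of $N$, and that $\dep(z)<\mu(c)$.
  \begin{itemize}
  \item Case: the development is transitive.

    From $u(i)\to_a v_n(i)$ and \eqref{eq:agree} we obtain
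    $u(i)\to_a z_n(i)$ for $i<r(v_n)$. Hence $u\to_a z$.
  \item Case: the development is Euclidean.

    From $u(i)\to_a v_n(i)$ and $u(i)\to_a v_0(i)$ we obtain
    $v_n(i)\to_a v_0(i)$. With \eqref{eq:agree}, this gives
    $v_0(i)\to_a z_n(i)$ for $i<r(v_n)$. Hence $v_0\to_a z$.
  \end{itemize}
  Both $u$ and $v_0$ are bisimilar to members of $c$, so all their
  $a$-successors have depth at least $\mu(c)$. Each case is therefore
  contradictory.
\end{proof}

For (c), we show that an agent with perfect recall knows in which round she
last noticed something, even if she does not know the time.

\begin{lemma}[Hidden Clock]
  \label{lem:clock}
  The limit $N$ of a development with perfect recall is a forest with
  perfect recall, and $r$ is constant on the entries of each of its cells.
\end{lemma}
\begin{proof}
  Retractions are unique and depths are finite, so $N$ is a forest. Call
  the sequence $([u(i)]_a)_{i\geq0}$ the \emph{view} of $u$. Then
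  $u\sim_a v$ if and only if $u$ and $v$ have the same view.

  Follow the history of $u$ backward. The rounds are undone in decreasing
  order. While round $i$ is being undone, only coordinate $i$ of the view
  changes, and it runs backward through the $a$-record of $u(i)$ in $U_i$.
  That record depends only on $[u(i)]_a$. So the sequence of views, with
  repetitions removed, depends only on the view of $u$. This is perfect
  recall.

  Now let $u$ be an $a$-entry and let $i=r(u)$. Then $u(i)$ is an $a$-entry
  of $U_i$, so its cell is not initial. All later events of $u$ are past
  states, so their cells are initial. Hence $r(u)$ is the last coordinate
  in which the view of $u$ has a non-initial cell, and this depends only on
  $[u]_a$.
\end{proof}

\begin{proof}[Proof of necessity in (c)]
  For each non-root $x$ of $F$, let $t(x)$ be the least value of $r(u)$
  over the worlds $u$ of $N$ bisimilar to $x$. Retraction does not increase
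  $r$, so $t(x^-)\leq t(x)$ when $x^-$ is not a root.

  Let $x$ and $y$ be entries of the same $a$-cell, and let $u$ attain the
  minimum $t(x)$. Some $v\sim_a u$ is bisimilar to $y$. By
  Lemma~\ref{lem:entries}(c), both $u$ and $v$ are $a$-entries. By
  Lemma~\ref{lem:clock}, $t(y)\leq r(v)=r(u)=t(x)$.

  It follows that $y\preceq x$ implies $t(y)\leq t(x)$, and hence
  $\dep(y)\leq B_{t(x)}$ by \eqref{eq:depth}. Since $F$ is locally finite,
  it is clocked.

  Suppose further that all durations are at most $d$. Let $y$ be a non-root
  ancestor of $x$ at distance at least $d$, and let $u$ attain $t(x)$.
  After $d$ retractions of $u$, round $r(u)$ is completely undone. So
  $t(y)<t(x)$, and $x$ and $y$ lie in different knots.
\end{proof}

\begin{proof}[Proof of necessity in (d)]
  Let $u$ be bisimilar to $x$. The only arrows that leave a past state are
  loops. So neither an epistemic step nor a retraction increases $r$, and
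  all worlds reachable from $u$ have depth at most $B_{r(u)}$. The same
  bound holds for the worlds reachable from $x$, so there are finitely many
  of them. If $x$ is a root, then $r(u)=0$ and the bound is $0$.
\end{proof}

\subsection{Building Clocked and Phased Forests}

\begin{lemma}[Blocks]
  \label{lem:blocks}
  Let $F$ be a locally finite forest with perfect recall whose non-root
  worlds are partitioned into finite, possibly empty, blocks
  $K_1,K_2,\dots$. Let $F_n$ consist of the roots and
  $K_1\cup\dots\cup K_n$. Suppose that each $F_n$ is closed under yesterday
  and that the entries of each cell lie in one block. Then some development
  with perfect recall has $M_n\cong F_n$ for all $n$ and $N\cong F$. The
  duration of $U_n$ is the greatest number of worlds of $K_n$ on one
  history.
\end{lemma}
\begin{proof}
  We use an auxiliary letter $q_x$ for each world $x$, and we arrange that
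  it is true exactly at the world corresponding to $x$. Let $M$ be $F_0$
  with these letters.

  Fix $n\geq1$. For $x\in F_n$, let $\base(x)$ be the last world of the
  history of $x$ that lies in $F_{n-1}$. Call a cell \emph{new} if it has
  an entry in $K_n$. Let $\ell_a(x)=[x]_a$ if this cell is new, and let
  $\ell_a(x)=*$ otherwise. The $a$-record of $x$ is the $a$-record of
  $\base(x)$, which contains no new cell, followed by zero or more new
  cells. By perfect recall, for $x,y\in F_n$,
  \begin{equation}
    \label{eq:split}
    x\sim_a y\quad\text{iff}\quad
    \base(x)\sim_a\base(y)\text{ and }\ell_a(x)=\ell_a(y)\enspace.
  \end{equation}

  The events of $U_n$ are the members of $K_n$ and one past state $\flat$.
  The event $\flat$ has precondition $\top$, no assignments, and labels
  $\ell_a(\flat)=*$. An event $x\in K_n$ has precondition $q_{\base(x)}$.
  It makes $q_{\base(x)}$ false, makes $q_x$ true, and sets the letters in
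  $\Pp$ according to $\val(x)$. Its yesterday is $x^-$ if $x^-\in K_n$ and
  is $\flat$ otherwise. Two events are $a$-related when they have the same
  label $\ell_a$.

  In terms of labels, the $a$-record of the event $x$ is $*$ followed by
  the new cells in the $a$-record of the world $x$. So $U_n$ has perfect
  recall. Identify $M_{n-1}$ with $F_{n-1}$. The map given by
  $(w,\flat)\mapsto w$ and $(\base(x),x)\mapsto x$ is a bijection from
  $M_n$ to $F_n$. It respects letters and yesterday by construction, and it
  respects each $\sim_a$ by \eqref{eq:split}. The past is never erased,
  since the yesterday of an event has either the same precondition or
  $\top$. Finally, the worlds of $N$ are the worlds of the models $M_n$
  followed by $\flat\flat\cdots$, so $N\cong F$.
\end{proof}

\begin{proof}[Proof of sufficiency in (c) and (d)]
  If $F$ is clocked, there are countably many knots, and each is finite and
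  has finitely many predecessors. So we can list the knots in such a way
  that each comes after its strict predecessors. Take them as the blocks in
  Lemma~\ref{lem:blocks}.

  If $F$ is phased, list in the same way the classes of non-root worlds
  under mutual reachability, and take these as the blocks. For $x\in K_n$,
  each cell $[x]_a$ is non-initial and is contained in $K_n$, so it is new.
  Thus $\flat$ is the only event with a label $*$, and $U_n$ is history
  preserving.
\end{proof}

\subsection{Scripts}

To go beyond clocked forests, we must hide from the agents the rounds in
which ticks occur. We do this by using many past states, which carry
information that no retraction removes.

\begin{definition}[Scripts]
  An \emph{instruction frame} has a finite set $\Gamma$ of
  \emph{instructions}. Some instructions are \emph{active}, and each of
  these carries a set $\val(\gamma)\subseteq\Pp$. The events of the frame
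  are $(\gamma,0)$ for each $\gamma$ and $(\gamma,1)$ for each active
  $\gamma$. The frame has relations $\to_a$ on these events. It also has an
  inactive \emph{null} instruction, whose event is related to itself for
  each agent.

  Let $M$ be a finite atemporal model. A \emph{script} is a sequence
  $w\gamma_1\gamma_2\cdots$, where $w$ is a world of $M$. A set $S$ of
  scripts is \emph{closed} if it is the set of infinite branches of a
  prefix-closed set $T$ of finite words. It is \emph{effectively closed} if
  $T$ can be chosen decidable.

  The worlds of the \emph{script model} $N(S)$ are the words
  $w(\gamma_1,\tau_1)(\gamma_2,\tau_2)\cdots$ such that
  $w\gamma_1\gamma_2\cdots\in S$ and, for some finite $k$, we have
  $\tau_i=1$ exactly at the first $k$ active instructions. We say that
  these instructions are \emph{executed}. The relations $\to_a$ hold
  coordinatewise, and the yesterday of a world is obtained by lowering $k$
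  by one. The valuation is that of the last executed instruction, or that
  of $w$ if $k=0$.
\end{definition}

\begin{lemma}
  \label{lem:scripts}
  If $S$ is nonempty and closed, then $N(S)$ is isomorphic to the limit of
  a development with one-tick actions. The development is $\mathsf{S5}$ if
  $M$ and the frame have equivalence relations.
\end{lemma}
\begin{proof}
  Use auxiliary letters $\live$ and $q_\rho$ for $\rho\in T$. At a world
  $w$ of $M$, just $\live$ and $q_w$ are true among these. The events of
  $U_i$ are the pairs $(\rho,\tau)$ such that
  $\rho=w\gamma_1\cdots\gamma_i\in T$ and $(\gamma_i,\tau)$ is an event of
  the frame. They are $a$-related when the corresponding frame events are,
  and $(\rho,0)\leadsto(\rho,1)$.

  Let $\rho'$ be $\rho$ without its last instruction. The precondition of
  $(\rho,0)$ is $q_{\rho'}$, and that of $(\rho,1)$ is
  $q_{\rho'}\land\live$. Both events make $q_\rho$ true. If $\gamma_i$ is
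  active, then $(\rho,0)$ makes $\live$ false, while $(\rho,1)$ sets the
  letters in $\Pp$ according to $\val(\gamma_i)$.

  A finite word is then a world exactly when it follows a word of $T$ and
  executes an initial segment of its active instructions. This condition is
  preserved by retraction. Since $S$ is the set of branches of $T$, the
  limit is isomorphic to $N(S)$.
\end{proof}

The two remaining constructions share some conventions. List the non-root
worlds of $F$ as $x_1,x_2,\dots$ in order of nondecreasing depth. If the
list is finite, all scripts will be null beyond its end. A \emph{path} is a
history or an infinite branch of $F$ starting at a root.

Each script will name a root $r$, and its $i$th instruction will contain a
bit $\sigma_i$ and the set $\val(x_i)$. The instruction is active when
$\sigma_i=1$. We require $\{r\}\cup\{x_i\mid\sigma_i=1\}$ to be a path,
which we call the \emph{plan}. Any failure of these requirements shows in a
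finite prefix. In the null instruction, all bits are $0$ and the set is
empty.

A world $u$ of $N(S)$ executes a finite initial part of its plan. Let
$\pi(u)$ be the last world of that part, or $r$ if nothing is executed.
Then $\pi$ preserves letters and depth and commutes with yesterday. To show
that $F$ is generated, with $Z$ the set of all worlds of $M$, it remains to
check that $S$ is closed, that $\pi$ is onto, and that $\pi$ satisfies the
forth and back conditions for each $\to_a$.

\begin{proof}[Proof of sufficiency in (b)]
  Agent $a$ will see one bit in each round. The parity of the bits at the
  entries of a cell will tell her whether she has entered that cell, and
  noise will hide which entry she used. All sums are taken modulo $2$.

  Let $M$ be the submodel of roots of $F$. The $i$th instruction contains,
  for each agent $a$, two further bits $e_{i,a}$ and $\nu_{i,a}$. Two frame
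  events are $a$-related when they give the same value to
  $\nu_a+\tau e_a$. These are equivalence relations. Let $S$ consist of the
  scripts in which $e_{i,a}=1$ exactly when $x_i$ is an $a$-entry, and in
  which
  \begin{equation}
    \label{eq:parity}
    \sum_{i\in I(c)}\nu_{i,a}=0,
    \qquad\text{where } I(c)=\{i\mid x_i\text{ is an entry of }c\},
  \end{equation}
  for each agent $a$ and each non-initial $a$-cell $c$. By finite delay,
  each $I(c)$ is finite, so $S$ is closed. Taking all noise bits
  $\nu_{i,a}$ to be $0$ shows that $\pi$ is onto.

  For a world $u$, put $\lambda_{i,a}(u)=\nu_{i,a}+\tau_ie_{i,a}$. By
  \eqref{eq:parity} and Lemma~\ref{lem:entries}(a),
  \begin{equation}
    \label{eq:read}
    \sum_{i\in I(c)}\lambda_{i,a}(u)=1
    \quad\text{iff}\quad c\text{ occurs in the $a$-record of }\pi(u)\enspace.
  \end{equation}
  \begin{itemize}
  \item Forth. If $u\sim_a v$, then their roots lie in the same $a$-cell.
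    By \eqref{eq:read}, the $a$-records of $\pi(u)$ and $\pi(v)$ also
    contain the same non-initial cells. A cell determines its own position
    in a record, so the records are equal. Hence $\pi(u)\sim_a\pi(v)$.

  \item Back. Suppose $\pi(u)\sim_a y$. Let $v$ have the history of $y$ as
    its plan, with bits $\sigma_i$, and let it execute the whole plan. Give
    $v$ the noise $\nu_{i,a}=\lambda_{i,a}(u)+\sigma_ie_{i,a}$, and zero
    noise for the other agents. The worlds $\pi(u)$ and $y$ have the same
    $a$-record, so \eqref{eq:read} shows that this noise satisfies
    \eqref{eq:parity}. Thus $v$ is a world with $\pi(v)=y$. The roots of
    $u$ and $v$ are $a$-related, and $\lambda_{i,a}(v)=\lambda_{i,a}(u)$
    for all $i$. Hence $u\sim_a v$. \qedhere
  \end{itemize}
\end{proof}

\begin{proof}[Proof of (a)]
  The relations of $F$ are now arbitrary. Each script will describe a
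  second path, its \emph{source}, which says from where it may be seen.

  The worlds of $M$ are the triples $(r,b,r')$, where $r$ and $r'$ are
  roots and $b\in\Ag\cup\{\bot\}$. Such a triple has the valuation of $r$.
  Put $(r,b,r')\to_a(s,c,s')$ when $c=a$ and $s'=r$. Each instruction
  contains one further bit $\iota$. In the frame, put
  \[
  (\gamma,\tau)\to_a(\gamma',\tau')\quad\text{iff}\quad
  \tau=\iota'\text{ and }\tau'=\sigma'\enspace,
  \]
  where $\sigma'$ and $\iota'$ are the bits of $\gamma'$. The null event is
  related to itself. A script beginning at $(r,b,r')$, with a plan starting
  at $r$, belongs to $S$ when the following hold.
  \begin{itemize}
  \item The source $\{r'\}\cup\{x_i\mid\iota_i=1\}$ is a path.
  \item If $b\in\Ag$, the source is finite with last world $y$, and the
    plan is finite with last world $z$, then $y\to_b z$.
  \end{itemize}
  A path ends at a world exactly when it contains that world and none of
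  its finitely many children. So any violation shows in a finite prefix,
  and $S$ is closed. Taking $b=\bot$ shows that $\pi$ is onto.

  By the definition of the arrows, $u\to_a v$ holds exactly when the agent
  named by $v$ is $a$, the source of $v$ is the history of $\pi(u)$, and
  $v$ executes its whole plan. In that case the plan of $v$ is finite, so
  $\pi(u)\to_a\pi(v)$ by the definition of $S$. Conversely, suppose
  $\pi(u)\to_a z$. The script with agent $a$, source the history of
  $\pi(u)$, and plan the history of $z$ belongs to $S$. Executing its whole
  plan gives a world $v$ with $u\to_a v$ and $\pi(v)=z$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Iterating a Single Action}
\label{sec:single}

So far we have used a different action in each round. We now obtain finite
descriptions. To \emph{iterate} $U$ is to use a development with $U_i=U$
for all $i$. A locally finite forest is \emph{computable} if its submodel
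of worlds of depth at most $n$ can be computed from $n$. Finite-state
systems are computable.

\begin{theorem}[Single Action]
  \label{thm:single}
  Fix $\Ag$ and $\Pp$.
  \begin{enumerate}
  \item There is a one-tick action $U$ such that every computable locally
    finite forest is generated by iterating $U$ on some finite atemporal
    model.
  \item There is a one-tick action $U'$ such that every finite-state system
    with finite delay is generated by an $\mathsf{S5}$ development that
    iterates $U'$.
  \item If a finite-state system is generated by a development with perfect
    recall and one-tick actions, then it is generated by such a development
    that iterates a single action.
  \end{enumerate}
  These actions use auxiliary agents, whose relations need not be
  equivalence relations. Their preconditions and assignments have modal
  depth at most $1$.
\end{theorem}

The proof rests on an effective form of Lemma~\ref{lem:scripts}. The idea
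of storing counters as chains of worlds comes from Aucher and Bolander
\cite{AB}.

\begin{lemma}
  \label{lem:machine}
  For each instruction frame there is a one-tick action $U$ with the
  following property. For every finite atemporal $M$ and every nonempty
  effectively closed $S$, we can iterate $U$ on a finite atemporal
  extension of $M$ so that the worlds of the limit that begin in $M$ form a
  copy of $N(S)$. No arrow of an agent in $\Ag$ joins $M$ to the added
  worlds. If $M$ and the frame have equivalence relations, then the
  development is $\mathsf{S5}$.
\end{lemma}
\begin{proof}
  \textsc{A machine:} We use a nondeterministic counter machine. Each
  transition requires a control state and a pattern of zero tests, changes
  each counter by at most one without making it negative, sets a new state,
  and emits an instruction. Counter machines can carry out arbitrary
  computations \cite{Minsky}. Ours starts with three numbers in its
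  counters: an index of a decision procedure for $T$, the size of $M$, and
  the number of a world $w$. It runs two components in lockstep on separate
  counters.

  The \emph{checker} stores a word, initially $w$, and waits for a signal.
  At a signal, it guesses an instruction and emits it. It then appends the
  instruction to its word and tests membership in $T$. It blocks if the
  test fails and otherwise waits again. At all other steps it emits the
  null instruction.

  The \emph{pacemaker} sends the signals. It is deterministic and reads
  neither $w$ nor the guesses. Before each signal, it simulates the checker
  on all choices of $w$ and of the guesses made so far, and it waits long
  enough for the slowest of these finitely many computations to finish.

  The signals thus come at steps $t_1<t_2<\cdots$ that depend on neither
  $w$ nor the run. The infinite runs from $w$ correspond bijectively to the
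  scripts $w\gamma_1\gamma_2\cdots$ in $S$, with $\gamma_i$ emitted at step
  $t_i$ and the null instruction emitted at all other steps.

  \textsc{Counters:} Take an auxiliary agent $j$ for each counter, and
  auxiliary letters $\main$, $\live$, $\stopp$, and one for each control
  state. Worlds that falsify $\main$ are \emph{scratch} worlds. A world
  \emph{stores $n$ in counter $j$} if it has a unique $j$-successor $v_1$,
  each $v_i$ has a unique $j$-successor $v_{i+1}$, all $v_i$ are scratch
  worlds, and $v_i$ satisfies $\stopp$ exactly when $i>n$. The $v_i$ need
  not be distinct. For each $j$, the action has four \emph{scratch events},
  all of them past states:
  \begin{center}
    \begin{tabular}{l|l|l|l}
      Event & Precondition & Assignment & $j$-successors \\ \hline
      $\mathsf{keep}_j$ & $\lnot\main$ & & $\mathsf{keep}_j$ \\
      $\mathsf{dec}_j$ & $\lnot\main$ & $\stopp:=\Diamond_j\stopp$ & $\mathsf{dec}_j$ \\
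      $\mathsf{inc}_j$ & $\lnot\main\land\lnot\stopp$ & & $\mathsf{inc}_j$, $\mathsf{new}_j$ \\
      $\mathsf{new}_j$ & $\lnot\main\land\stopp$ & $\stopp:=\bot$ & $\mathsf{keep}_j$
    \end{tabular}
  \end{center}
  Suppose $w$ stores $n$ in counter $j$ and $(w,s)$ is a world. If the only
  $j$-successor of $s$ is $\mathsf{keep}_j$, then $(w,s)$ stores $n$. If it
  is $\mathsf{dec}_j$ and $n>0$, then $(w,s)$ stores $n-1$. If the
  $j$-successors of $s$ are $\mathsf{inc}_j$ and $\mathsf{new}_j$, then the
  new chain is
  \[
  (v_1,\mathsf{inc}_j),\dots,(v_n,\mathsf{inc}_j),\
  (v_{n+1},\mathsf{new}_j),\ (v_{n+2},\mathsf{keep}_j),\dots,
  \]
  and $(w,s)$ stores $n+1$. The formula $\Diamond_j\stopp$ tests for zero.

  \textsc{Main events:} For each transition $\delta$, emitting $\gamma$,
  and each frame event $(\gamma,\tau)$, the action has an event
  $(\delta,\tau)$. We put $(\delta,0)\leadsto(\delta,1)$. The precondition
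  is the conjunction of $\main$, the state and tests required by $\delta$,
  and, if $\tau=1$, the letter $\live$. The event updates the state letters
  and has the $j$-successors that carry out the counter operations of
  $\delta$. It treats $\live$ and the letters in $\Pp$ as in
  Lemma~\ref{lem:scripts}. For $a\in\Ag$, main events are related when
  their frame events are, and each scratch event is related only to itself.

  \textsc{The development:} Make $\main$, $\live$, and the initial state
  true throughout $M$. Attach finite scratch chains, each ending in a loop,
  that store the initial counter values. For $a\in\Ag$, relate each scratch
  world only to itself.

  By induction, a finite word beginning in $M$ is a world exactly when its
  transitions form a run and it executes an initial segment of the active
  instructions. The state and the counters do not depend on the bits
  $\tau$, so retractions of worlds are worlds. Words beginning outside $M$
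  contain no ticks. In rounds other than the $t_i$, every main word carries
  the null event, which is related to itself. Deleting these rounds and
  replacing each transition by the instruction it emits gives the
  isomorphism with $N(S)$.
\end{proof}

\begin{lemma}
  \label{lem:cycles}
  Let a finite-state system be given by a partial deterministic automaton
  with $m$ states, all reachable and accepting. The system has finite delay
  if and only if, for each agent $a$, no transition observed by $a$ is
  reachable from a cycle of transitions unobserved by $a$. In that case,
  each $a$-entry $h$ has length at most $m\cdot|\obs_a(h)|$.
\end{lemma}
\begin{proof}
  Given such a cycle, go around it any number of times and then continue to
  the first observed transition. This yields infinitely many entries of one
  cell. If there is no such cycle, each unobserved stretch that precedes an
  observation has length less than $m$.
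\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
  The frames in the proofs of Theorem~\ref{thm:main}(a) and (b) depend only
  on $\Ag$ and $\Pp$. In the first, the children of a world are computable
  if $F$ is computable. In the second, the finite sets $I(c)$ are
  computable by Lemma~\ref{lem:cycles}. In both cases we can therefore
  decide whether a finite prefix shows a violation. So $S$ is effectively
  closed, and (a) and (b) follow from Lemma~\ref{lem:machine}.

  For (c), Theorem~\ref{thm:main}(c) says that the system is clocked and
  that each knot meets each history at most once. By
  Lemma~\ref{lem:cycles}, we can compute the entries of any cell. By
  closing under the two clauses that define $\preceq$, we can then compute
  each finite set $\{y\mid y\preceq x\}$. So there is a computable list
  $K_1,K_2,\dots$ of the knots in order of precedence.

  Let $M$ consist of the root. The active instructions are the pairs in
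  $\Sigma\times\wp(\Pp)$, and the only inactive one is null. For agent $a$,
  label an executed instruction by the image of its symbol under $\obs_a$,
  and label all other frame events by $\varepsilon$. Relate events with
  equal labels. The script of a path has, in position $n$, the last symbol
  and the valuation of $x$ if the path meets $K_n$ at $x$, and has the null
  instruction otherwise. These scripts form an effectively closed set $S$.

  Define $\pi$ as before. The entries of a cell lie in one knot, so worlds
  with the same observations make them in the same positions. Hence
  $u\sim_a v$ if and only if $\pi(u)\sim_a\pi(v)$, and the graph of the
  surjection $\pi$ is a bisimulation. In the action given by
  Lemma~\ref{lem:machine}, the record of a main event is $\varepsilon$,
  followed by its own label if that label is not $\varepsilon$. So the
  action has perfect recall.
\end{proof}

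Modal formulas in the action cannot be avoided in (a) and (b). The proof
uses the familiar fact that a length-preserving finite transducer has
bounded lag; compare \cite{FS}.

\begin{theorem}
  \label{thm:propositional}
  Take the system of Example~\ref{ex:drift} or Example~\ref{ex:rooms}, with
  a letter $p\in\Pp$ true exactly at the words ending in $\ta$. It is not
  generated by iterating an action whose preconditions and assignments are
  propositional.
\end{theorem}
\begin{proof}
  Suppose it is generated by iterating $U$. The \emph{state} of a finite
  world is its valuation on $p$ and the letters in $U$. The state
  determines which continuations are worlds, and it determines their
  states.

  Fix, for each event, one chain leading to it from a past state. This
  selects a backward chain from each world $u$ of $N$. Let $n_a(u,i)$ count
  the worlds $u'$ on this chain that satisfy $p$ and have
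  $1\leq r(u')\leq i$. Define $n_b(u,i)$ in the same way with $\lnot p$.
  The contribution of a round depends only on its event and on the
  preceding state. If $u$ is bisimilar to a word $h$, then these two
  numbers count the symbols $\ta$ and $\tb$ in one prefix of $h$.

  Suppose $u$ begins in $Z$ and $u\to_a v$. Then the total counts $n_a$ of
  $u$ and $v$ are equal. We claim that $n_a(u,i)-n_a(v,i)$ depends only on
  the states of $u$ and $v$ after round $i$. Let $u',v',i'$ be another such
  triple with the same two states. Replace the tails of $u$ and $v$ after
  round $i$ by the tails of $u'$ and $v'$ after round $i'$. We obtain
  $a$-related worlds beginning in $Z$, whose totals are again equal. Hence
  $n_a(u,i)-n_a(v,i)=n_a(u',i')-n_a(v',i')$. So these differences, and the
  corresponding ones for $b$, are bounded in absolute value by a constant
  $C$.

  Choose $u$ beginning in $Z$ and $i$ with $n=n_a(u,i)>2C$. Some $v$ with
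  $u\to_a v$ is bisimilar to a word $(\tb\tb\ta)^k$. Then
  $n_a(v,i)\geq n-C$, so $n_b(v,i)\geq2(n-C)>n$. Repeating this step with
  the agents alternating gives unbounded counts at the fixed round $i$. But
  these counts are at most $B_i$.
\end{proof}

\section{Recognizing the Conditions}
\label{sec:recognizing}

\subsection{By Algorithms}

\begin{theorem}
  \label{thm:decide}
  Let finite-state systems be given by deterministic automata.
  \begin{enumerate}
  \item It is decidable in polynomial time whether a system is generated by
    an $\mathsf{S5}$ development.
  \item It is undecidable whether a system is generated by a development
    with perfect recall. This holds already for two agents and systems with
    finite delay, whether or not the actions are required to be one-tick.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) Combine Theorem~\ref{thm:main}(b) with Lemma~\ref{lem:cycles}.

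  (b) It is undecidable whether a deterministic Turing machine halts from
  every finite configuration \cite{Herman}. Write a configuration as a word
  $u=u_1\cdots u_n$ in which one symbol carries the head and the state. If
  $u$ is not halting, let $u^+$ be obtained by adding a blank at each end
  and performing one step. So $u^+$ has length $n+2$.

  The symbols of $\Sigma$ are pairs, of which $a$ observes the first
  component and $b$ the second. Let $L$ consist of the prefixes of the
  words
  \[
  (u_1,v_1)\cdots(u_n,v_n)\,(\varepsilon,v_{n+1})\,(\varepsilon,v_{n+2})\,
  (\varepsilon,\#)\,(\#,\varepsilon),\qquad v=u^+,
  \]
  and of the same words with the components exchanged. A step of the
  machine is local, so we can construct an automaton for $L$. At most three
  unobserved symbols immediately precede any observation, so the system has
  finite delay.

  Call a non-root world \emph{plain} if it contains no $\#$. If a plain
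  world of length $i$ is an entry for an agent, then that agent has made
  exactly $i$ observations, and all entries of the same cell are plain and
  of length $i$. So the predecessors of a plain world are plain and no
  longer than it is, and all worlds in its knot have the same length.

  Every other non-root world is an entry for exactly one agent, of a cell
  with observations $u\#$ for some configuration $u$. Its yesterday is
  either plain or an entry of the other agent's cell $u^+\#$. For each
  agent, an entry of the second kind exists exactly when $u$ is not
  halting.

  If the machine runs forever from some $u$, then an entry of a cell $u\#$
  has infinitely many predecessors, so the system is not clocked. If the
  machine always halts, then every non-root world has finitely many
  predecessors. Moreover, since $u^+$ is longer than $u$, each knot of
  non-plain worlds is the set of entries of a single cell. So every knot
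  meets every history at most once. Now apply Theorem~\ref{thm:main}(c).
\end{proof}

\subsection{By Formulas}

One-tick actions with perfect recall cannot generate even the five worlds
of Figure~\ref{fig:race}. Nevertheless, this limitation produces no new
validities in the basic language. It does produce new validities once we
add the operator $\mathsf{C}$ for common knowledge.

\begin{theorem}
  \label{thm:formulas}
  Call a model \emph{stepwise} if it is the limit of a development with
  perfect recall and one-tick actions.
  \begin{enumerate}
  \item Every formula over $\Ag$ and $\Pp$ without $\mathsf{C}$ that is
    satisfiable in a forest with perfect recall is satisfiable in a finite
    stepwise model.
  \item Let $a,b\in\Ag$ and $p,q\in\Pp$ be distinct, and put
    $\alpha=\Box_ap$ and $\beta=\Box_bq$. The formula
    \[
    \mathsf{C}\Bigl(\alpha\land\beta\to
    \Diamond_a\bigl(\beta\land\may{Y}(\beta\land\lnot\alpha)\bigr)\land
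    \Diamond_b\bigl(\alpha\land\may{Y}(\alpha\land\lnot\beta)\bigr)\Bigr)
    \to\lnot(\alpha\land\beta)
    \]
    is valid in stepwise models but fails in a finite forest with perfect
    recall.
  \end{enumerate}
\end{theorem}

Informally, the formula in (b) denies that two agents can both have learned
their facts while it is common knowledge that each would then think she
might have been the last to learn.

\begin{proof}
  (a) Let $\varphi$ hold at $x$ in $F$, and let $k$ be the nesting depth of
  the epistemic modalities in $\varphi$. We build a finite forest $G$ from
  disjoint \emph{threads}, each a copy of a history of $F$. A thread has a
  level, strictly increasing rational \emph{stamps} on its non-root worlds,
  and a \emph{name} for each cell in each of its records. Two worlds of $G$
  are $a$-related when their $a$-cells have the same name.

  Start with a copy of the history of $x$, at level $0$ and with fresh
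  names. Suppose a thread $\theta$ of level $j<k$ introduced a fresh name
  for an $a$-cell $c$. For each subformula $\Box_a\psi$ of $\varphi$ that
  is false on $c$, choose $y\in c$ falsifying $\psi$, and add a copy of the
  history of $y$ at level $j+1$. By perfect recall, its $a$-record is an
  initial segment of that of $\theta$. Give these cells the names they have
  in $\theta$, and give the $a$-entries the stamps of the corresponding
  entries in $\theta$. Interpolate the remaining stamps, and use fresh
  names for all other agents.

  Each name determines the sequence of names before it, so $G$ has perfect
  recall. The entries of a cell of $G$ share a stamp, so each knot meets
  each history at most once. By Theorem~\ref{thm:main}(c), $G$ is
  isomorphic to a stepwise model.

  We claim that a world of level $j$ agrees with its original on all
  subformulas of epistemic depth at most $k-j$. We argue by induction on
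  the subformula. The Boolean cases are immediate, and $[Y]$ stays within a
  thread. In the case $\Box_a\psi$ we have $j<k$, and the name of the
  world's $a$-cell was introduced at level $j$ or $j-1$. All worlds bearing
  this name have level at most $j+1$ and have originals in the same cell of
  $F$. If $\Box_a\psi$ is false on that cell, one of these originals
  falsifies $\psi$. The induction hypothesis now gives the claim, and so
  $\varphi$ holds at the copy of $x$.

  (b) In a stepwise model, $r$ increases strictly along histories. For a
  world $u$ satisfying $\alpha$, take the earliest world of its history
  from which $\alpha$ has held without interruption, and let $t_a(u)$ be
  the value of $r$ there. Since $\alpha$ is constant on $a$-cells, that
  world is a root or an $a$-entry, and its cell is determined by the
  $a$-record of $u$. By Lemma~\ref{lem:clock}, $t_a(u)$ depends only on
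  $[u]_a$. Define $t_b$ in the same way from $\beta$.

  Suppose that the antecedent and $\alpha\land\beta$ hold at $u$. There is
  a $v\sim_a u$ satisfying $\alpha\land\beta$ whose yesterday satisfies
  $\beta\land\lnot\alpha$. Then
  \[
  t_b(v)\leq r(v^-)<r(v)=t_a(v)=t_a(u)\enspace.
  \]
  Symmetrically, some $u'\sim_b v$ satisfies $\alpha\land\beta$ and has
  $t_a(u')<t_b(v)$. The antecedent still holds at $u'$, so we obtain an
  infinite descending sequence of natural numbers. This is impossible.

  For the counterexample, take Figure~\ref{fig:race}, with $p$ true at the
  words containing $\ta$ and $q$ true at the words containing $\tb$. Then
  $\alpha\land\beta$ holds exactly at $\ta\tb$ and $\tb\ta$. From either of
  these, $\tb\ta$ witnesses the first diamond and $\ta\tb$ witnesses the
  second. So the formula fails at $\ta\tb$.
\end{proof}

\section{Connections with Previous Work}
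\label{sec:connections}

\subsection{Representation Theorems and Clocks}

The closest precedent is the theorem of \cite{BGHP}, which characterizes
the forests generated by DEL protocols through synchronicity, perfect
recall, a ``no miracles'' condition, and invariance conditions. The last
two kinds of condition have no counterpart here, because our temporal steps
carry no event labels and our actions may assign auxiliary letters.
D\'egremont, L\"owe, and Witzel \cite{DLW} argued that synchronicity comes
from the translation used in \cite{BGHP}. They gave a translation that
produces asynchronous forests and asked which temporal properties are
intrinsic to DEL. Theorem~\ref{thm:main} answers the corresponding question
for temporal actions, and the answer depends on the relations allowed in
those actions. Notions of perfect recall that do not presuppose synchrony
are compared in \cite{Witzel}. For the connection between propositional
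actions and finite automata, which underlies
Theorem~\ref{thm:propositional}, see \cite{AMP}.

Clocked forests are related to the logical clocks of Lamport \cite{Lamport}
and, more closely, to the timeable games of Jakobsen, S{\o}rensen, and
Conitzer \cite{JSC}. They show that a finite game has an exact timing if
and only if contracting its information sets leaves no cycle. The condition
for $d=1$ in Theorem~\ref{thm:main}(c) is this criterion applied to the
entries of cells, together with a finiteness requirement.
Figure~\ref{fig:race} is a version of their motivating example. What we add
is that the criterion describes generation by product update, up to
bisimulation, and that it ceases to be necessary when the actions need not
have perfect recall. The parity device in our proof of (b) is additive
secret sharing, familiar from the dining cryptographers protocol
\cite{Chaum}. A link between common knowledge and timing, as in
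Theorem~\ref{thm:formulas}(b), goes back to Halpern and Moses \cite{HM}.

Another line of work treats asynchrony by separating the sending of
announcements from their reception \cite{KMS,BDF,BDL}. It develops a
semantics for a particular communication mechanism, whereas we fix the
product of \cite{RSY} and determine its range.

\subsection{Individual Updates}

Renne, Sack, and Yap ask in particular whether their actions can match the
updates of \cite{DLW}. At the level of generated systems,
Theorem~\ref{thm:main}(a) covers every locally finite forest over $\Ag$ and
$\Pp$, however it was produced. We make no claim about matching each
individual update of \cite{DLW} by one action.

We can show, however, that some natural asynchronous updates are not
temporal actions. Let $R_n$ be the submodel of Example~\ref{ex:rooms}
consisting of the words of length at most $n$. The passage from $R_n$ to
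$R_{n+1}$ lets the system run for one more step.

\begin{theorem}
  \label{thm:onestep}
  Let $U$ be an action that does not erase the past of $R_n$, in the sense
  that $\dep(g,s)=\dep(g)+\dep(s)$ throughout $R_n[U]$. If
  $h\neq\varepsilon$ and $t$ is a past state, then no world $(h,t)$ of
  $R_n[U]$ is bisimilar to a world of $R_{n+1}$.
\end{theorem}
\begin{proof}
  Write $|g|_a$ and $|g|_b$ for the numbers of symbols $\ta$ and $\tb$ in
  $g$. Every $a$-successor of a world $(g,s)$ has depth at least $|g|_a$,
  and likewise for $b$.

  Suppose $(h,t)$ is bisimilar to $x$. Since $x$ has an $a$-successor of
  depth $|x|_a$, we have $|x|_a\geq|h|_a$. Similarly $|x|_b\geq|h|_b$. The
  words $x$ and $h$ have the same length, so both inequalities are
  equalities. By symmetry, assume $i=|h|_a\geq1$.

  We have $x\sim_a\tb^{n+1-i}\ta^i$, so the latter word is bisimilar to
  some $(g,s)$ with $|g|_a=i$. This world has depth $n+1$, so $s$ is a
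  tick. Hence some world $(g,s')$ is bisimilar to $\tb^{n+1-i}\ta^{i-1}$.
  It must then have an $a$-successor of depth $i-1$, which contradicts
  $|g|_a=i$.
\end{proof}

So the system of separate rooms can be generated by a single action, but
not by extending each $R_n$ to the next. In the constructions for
Theorem~\ref{thm:main}(a) and (b), it is the limit that represents the
system; the finite stages also carry plans for the future.

\section{Conclusion}

We have determined, up to bisimulation, which locally finite forests with
perfect recall are limits of temporal product updates on a finite model.
With unrestricted relations, all of them are. Introspection imposes exactly
finite delay, perfect recall in the actions imposes exactly a hidden clock,
and history preservation imposes exactly a division into finite phases. For
computable forests, the unrestricted construction needs only one action,
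which depends on the vocabulary alone.

Several questions remain. Our single actions use auxiliary agents, and we
do not know when these can be removed. Theorem~\ref{thm:propositional}
shows that iterating a propositional action is strictly weaker, but we have
no exact description of the systems it generates. Finally, our
bisimulations look only into the past, as does the language of \cite{RSY}.
Parts (c) and (d) of Theorem~\ref{thm:main} hold up to isomorphism and so
also preserve the branching future. It is open what parts (a) and (b)
become if that is required.

\end{document}
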